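\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\EX}{\mathbb{E}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{A sharp tractability threshold for networks of infinite server queues with unbounded Poisson batch arrivals and integer service times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
In this paper, we ask when the occupancy probabilities of an open network of infinite server queues with batch Poisson arrivals can be approximated in time polynomial in the size of the network and the number of customers. We assume that customers move independently and identically, and that service times are integers. If the number of arrivals per unit time has a log-concave distribution, we give a fully polynomial randomised approximation scheme that is valid for every network and every state. If it does not, and the batch size is unbounded, we prove that approximation is NP-hard even to within an exponential factor. For Poisson, negative binomial and logarithmic batches, this locates an explicit critical arrival rate. Further, our algorithm approximates in polynomial time the normalising constant of any closed multiclass product-form network of multi-server queues.

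\section{Introduction}

When customers arrive singly according to a Poisson process, the queue lengths in an open network of infinite server queues are independent Poisson random variables \cite{HL,MW}, and the probability of any state can be written down at once. Batch arrivals destroy this product form. For one queue little is lost, since the queue length is compound Poisson and can be tabulated by Panjer's recursion, as shown by Willmot and Drekic \cite{WD}.

Mehra and Taylor \cite{MT} extended this approach to networks. They derived the probability generating function (PGF) of the occupancy vector $\bN(t)$, and a recurrence for $P(\bN(t)=\bn)$. They singled out binomial, Poisson, negative binomial and logarithmic batches, with independent and identically distributed (i.i.d.) allocation of customers to queues, as cases that may be tractable. In these cases the coefficients of the recurrence are explicit. However, the recurrence passes through $\prod_j (n_j+1)$ states, a number that is exponential in the number of occupied queues. This leaves open whether the likelihood of a single observation of a large network can be computed efficiently by any method.

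Here, we answer this question for approximate computation, when allocation is i.i.d., service times are integers and the batch size has unbounded support. The model is described in Section \ref{sec:model}. The answer depends on one property of the input: whether the number of customers arriving in a unit of time is log-concave. If it is, there is a fully polynomial randomised approximation scheme (FPRAS); this part also allows bounded batches and time-varying rates (Theorem \ref{thm:fpras}). If it is not, approximation to within an exponential factor is NP-hard (Theorem \ref{thm:main}). For the three unbounded families of \cite{MT}, the two regimes meet at the arrival rate
\[
\lambda_c=\frac{2P(S=2)}{P(S=1)^2},
\]
where $S$ is the batch size, and it is the heavily loaded side that is tractable (Corollary \ref{cor:SJ}). Some restriction on service times is needed. With exponential service times of unrestricted rate, the problem is NP-hard at every arrival rate as soon as $P(S\ge3)>0$ (Theorem \ref{thm:exp}).

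The algorithm rests on the fact that $P(\bN(t)=\bn)$ is, up to an explicit factor, the normalising constant of a \emph{closed} multiclass product-form network \cite{BCMP}. Computing such constants is a classical problem, and the standard exact methods are exponential in the number of classes \cite{RL} or of stations \cite{CG}. Chen and O'Cinneide \cite{CO} proposed simulating a `regularized' network with the same equilibrium, and proved polynomial mixing in special cases. Kijima and Matsui \cite{KM} obtained an FPRAS for a single class. When every station has one server or infinitely many, the integral representation of McKenna and Mitra \cite{MM} has a log-concave integrand, so general integration algorithms \cite{LV} apply. We bound the spectral gap of a regularized network with any number of classes (Theorem \ref{thm:gap}). The proof adapts to labelled customers the Bochner method used by Boudou, Caputo, Dai Pra and Posta \cite{BCDP} for zero-range processes. This yields an FPRAS for arbitrarily many classes and multi-server stations (Corollary \ref{cor:closed}), which to our knowledge was not previously available.

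On the side of hardness, the closest work is that of Sontag and Roy \cite{SR} on latent Dirichlet allocation, which corresponds to logarithmic batches. They noted that the posterior is log-concave when the Dirichlet parameter is at least one, and proved that sampling from it is hard when the parameter is very small in terms of the size of the instance. Our theorem shows that the likelihood is hard to approximate for every fixed rational parameter below one (Section \ref{sec:SJ}). The idea of building a reduction from a gadget with two competing phases is due to earlier work on spin systems, notably \cite{Sly,GJ}.

\section{Model structure}\label{sec:model}

Consider an open network of infinite server queues $j=1,\dots,J$, empty at time $0$, with the following properties.
\begin{itemize}
\item Batches arrive according to a Poisson process of rate $\lambda(t)$. Their sizes are independent copies of a random variable $S$ with PGF $G$ and $P(S=0)<1$.
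\item The paths of customers through the network are i.i.d. A customer is in queue $j$ at age $\tau$, that is, a time $\tau$ after arriving, with probability $q_j(\tau)$.
\item Except in Section \ref{sec:exp}, all service times are integers. Hence $q_j(\tau)$ takes a constant value $q_{sj}$ for $\tau\in[s-1,s)$, $s=1,2,\dots$.
\end{itemize}
The first two assumptions are those of \cite[Section 5.1.1]{MT}. Routes are arbitrary, and the service times of a customer may depend on its route and on each other.

We observe the network at an integer time $T$. Let $A_s$ be the number of customers arriving in \emph{period} $s$, by which we mean the interval $(T-s,T-s+1]$. Let $\lambda_s$ be the integral of $\lambda(t)$ over this interval. The $A_s$ are independent, with PGFs $F_s(z)=\exp\{\lambda_s(G(z)-1)\}$. Writing $Q_s=\sum_jq_{sj}$, we have, as in \cite[Theorem 3.1]{MT},
\begin{equation}\label{eq:pgf}
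\EX\Big[\prod_{j=1}^J z_j^{N_j(T)}\Big]=\prod_{s=1}^T F_s\Big(1-Q_s+\sum_{j=1}^J q_{sj}z_j\Big).
\end{equation}

The input to the \emph{occupancy problem} is a rational array $(q_{sj})_{s\le T,\,j\le J}$ and a state $\bn$. The output is $P(\bN(T)=\bn)$. We set $M=\sum_jn_j$ and count $M$, rather than $\log M$, towards the size of the input. An FPRAS is a randomised algorithm that, given $\varepsilon\in(0,1)$, returns the answer with relative error at most $\varepsilon$ with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.

A non-negative sequence $(p_k)$ is \emph{log-concave} if its support is an interval and $p_k^2\ge p_{k-1}p_{k+1}$ for all $k\ge1$. Equivalently, $p_kp_l\le p_{k+1}p_{l-1}$ whenever $k<l$, so the property is preserved by pointwise limits. We write $\bn!=\prod_j n_j!$, and $[\bz^{\bn}]$ for extraction of the coefficient of $\prod_jz_j^{n_j}$.

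\section{An approximation scheme for the occupancy distribution}\label{sec:alg}

We first study a general sum over assignments. Suppose that $M$ labelled customers are to be placed at $T$ sites. For $\sigma\in\{1,\dots,T\}^M$, let $k_s=k_s(\sigma)$ be the number of customers $i$ with $\sigma_i=s$. Given weights $a_{is}\ge0$ and rates $c_s(k)>0$ for $1\le k\le M$, put $c_s(0)=0$ and
\begin{equation}\label{eq:Z}
W(\sigma)=\prod_{s=1}^T\frac{k_s!}{c_s(1)\cdots c_s(k_s)},\qquad
a(\sigma)=\prod_{i=1}^M a_{i\sigma_i},\qquad
Z=\sum_\sigma a(\sigma)W(\sigma).
\end{equation}

Suppose that $\sum_sa_{is}=1$ for each $i$, so that $a$ is a product probability measure. Consider the following Markov process on its support. A site $s$ holding $k$ customers releases one of them, chosen uniformly, at rate $c_s(k)$. If customer $i$ is released, it moves to site $s'$ with probability $a_{is'}$. This is a closed network of processor sharing queues, of the kind simulated in \cite{CO}.

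\begin{theorem}[Spectral gap]\label{thm:gap}
The process is reversible with respect to $\pi=aW/Z$. If $c_s(k)-c_s(k-1)\ge\delta>0$ for all $s$ and $1\le k\le M$, then its spectral gap is at least $\delta$.
\end{theorem}

\begin{proof}
Write $r_s(k)=c_s(k)/k$, and note that $r_s(k)\ge\delta$. Customer $i$ is released at rate $R_i(\sigma)=r_{\sigma_i}(k_{\sigma_i})$. Let $E_i$ be the operator that averages over $\sigma_i$ with the weights $a_{is}$, and let $D_i=I-E_i$. The $D_i$ are commuting orthogonal projections on $L^2(a)$, and the generator is
\[
\mathcal Lf=-\sum_iR_iD_if .
\]
Let $W_i$ be the weight $W$ of the assignment with customer $i$ deleted. It does not depend on $\sigma_i$, and $W_i=WR_i$. Therefore
\begin{equation}\label{eq:dirichlet}
-Z\langle f',\mathcal Lf\rangle_\pi=\sum_i\EX_a[W_i\,D_if'\,D_if]
\end{equation}
for all functions $f,f'$, which proves reversibility.

For $i\ne l$, let $W_{il}$ be the weight with both $i$ and $l$ deleted. Multiplication by $W_{il}$ commutes with $D_i$ and $D_l$. Setting $g_i=D_if$, we obtain
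\begin{equation}\label{eq:bochner}
\EX_a[W_{il}\,g_ig_l]=\EX_a\big[W_{il}(D_iD_lf)^2\big]\ge0 .
\end{equation}
If $\sigma_i\neq\sigma_l$, then $W_{il}=WR_iR_l$. If $\sigma_i=\sigma_l=s$, then $W_{il}=Wr_s(k_s)r_s(k_s-1)$. We subtract \eqref{eq:bochner}, summed over ordered pairs $i\neq l$, from $Z\|\mathcal Lf\|_\pi^2=\EX_a[W(\sum_iR_ig_i)^2]$. The terms for customers at different sites cancel, leaving
\[
Z\|\mathcal Lf\|_\pi^2\ge\EX_a\Big[W\sum_{s:\,k_s\ge1}r_s(k_s)\,\Gamma_s\Big],\qquad
\Gamma_s=r_s(k_s)\Big(\sum_ig_i\Big)^2-r_s(k_s-1)\sum_{i\ne l}g_ig_l .
\]
The sums in $\Gamma_s$ run over the customers at site $s$, and terms containing $r_s(k_s-1)$ are absent if $k_s=1$. If there are $k$ such customers and $\bar g$ is the mean of their values $g_i$, then
\[
\Gamma_s=\big(c_s(k)-c_s(k-1)\big)\,k\bar g^2+r_s(k-1)\sum_i(g_i-\bar g)^2\ \ge\ \delta\sum_ig_i^2 .
\]
By \eqref{eq:dirichlet}, it follows that $\|\mathcal Lf\|^2_\pi\ge-\delta\langle f,\mathcal Lf\rangle_\pi$. Applied to an eigenfunction, this shows that every non-zero eigenvalue of $-\mathcal L$ is at least $\delta$. The eigenvalue zero is simple, since the process is irreducible.
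\end{proof}

The bound does not involve the weights $a_{is}$. It says nothing directly about rates that are merely non-decreasing, but such rates can be made strictly increasing while changing $W$ by only a bounded factor. We combine this observation with the standard device of writing $Z$ as a telescoping product of expectations \cite{JS}.

\begin{theorem}\label{thm:Z}
Let $M\ge2$ and $\varepsilon\in(0,1)$. Suppose that each $c_s$ is non-decreasing, and that $c_s(k)\le\kappa k\,c_s(1)$ for all $s$ and $k$. Then $Z$ can be estimated with relative error at most $\varepsilon$, with probability at least $4/5$, using
\[
O\big(\kappa\,TM^6\varepsilon^{-2}\log^3(\kappa M/\varepsilon)\big)
\]
arithmetic operations and uniform random draws.
\end{theorem}

\begin{proof}
Dividing $c_s(\cdot)$ and $a_{\cdot s}$ by $c_s(1)$ leaves $Z$ unchanged, so we assume that $c_s(1)=1$. If $\sum_sa_{is}=0$ for some $i$, then $Z=0$. Otherwise we take out a known factor and assume that $\sum_sa_{is}=1$ for all $i$. We now have $1/M\le r_s(k)\le\kappa$.

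For $\theta>0$, consider the rates $c_s(k)+\theta k$, whose increments are at least $\theta$. The corresponding weight is a product of $M$ factors,
\[
W_\theta(\sigma)=\prod_s\prod_{k=1}^{k_s}\frac1{r_s(k)+\theta}.
\]
Put $\theta_1=\kappa M$ and $\theta_{h+1}=\theta_h/(1+1/M)$, and let $H$ be the first index with $\theta_H\le M^{-2}$. Then $H=O(M\log(\kappa M))$ and $\theta_H\ge M^{-2}/2$. Define
\[
W^{(0)}\equiv\theta_1^{-M},\qquad W^{(h)}=W_{\theta_h}\quad(1\le h\le H),\qquad W^{(H+1)}=W .
\]
Let $\pi_h$ be the probability measure proportional to $aW^{(h)}$, and let $Y_h=W^{(h+1)}/W^{(h)}$. Then $\pi_0=a$ and
\[
Z=\theta_1^{-M}\prod_{h=0}^H\EX_{\pi_h}[Y_h].
\]
At each stage, each of the $M$ factors changes by a ratio of at most $1+1/M$. Hence $Y_0\in[e^{-1},1]$ and $Y_h\in[1,e]$ for $h\ge1$. In particular, the variance of each $Y_h$ is at most its squared mean.

We estimate each expectation by the average of $U=\lceil20(H+1)\varepsilon^{-2}\rceil$ independent samples. If the samples are exact, the product of the averages is unbiased, and its variance divided by its squared mean is at most $(1+1/U)^{H+1}-1\le\varepsilon^2/10$. By Chebyshev's inequality, the relative error exceeds $\varepsilon$ with probability at most $1/10$.

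To sample from $\pi_h$ for $h\ge1$, put $\theta=\theta_h$, draw $\sigma$ from $a$, and repeat the following step. Choose a customer $i$ uniformly and, with probability $(R_i+\theta)/(2(\kappa+\theta))$, redraw $\sigma_i$ from $(a_{is})_s$. This is a lazy version of the process in Theorem \ref{thm:gap} with the modified rates. Its eigenvalues are non-negative, and its spectral gap is at least
\[
\frac{\theta}{2M(\kappa+\theta)}\ge\frac1{6\kappa M^3}.
\]
The initial density satisfies $a/\pi_h\le\max W_\theta/\min W_\theta\le(\kappa M)^M$. After $u$ steps, the total variation distance from $\pi_h$ is therefore at most $(\kappa M)^M\exp\{-u/(6\kappa M^3)\}$. This is below $1/(10U(H+1))$ for some $u=O(\kappa M^4\log(\kappa M/\varepsilon))$. Using these approximate samples adds at most $1/10$ to the probability of failure. There are at most $U(H+1)u$ steps in all, and each costs $O(T)$ operations.
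\end{proof}

Exact arithmetic is not essential. It is enough to know the transition probabilities to within an inverse polynomial additive error, and the $Y_h$ and the prefactor to within an inverse polynomial relative error.

We now return to the open network, in which the periods play the role of sites. Let $w_s(k)$ be the probability that exactly $k$ of the customers from period $s$ are still in the network at time $T$. This is a univariate compound Poisson distribution, with PGF $F_s(1-Q_s+Q_sz)$.

\begin{theorem}\label{thm:fpras}
Suppose that service times are integers and that each of $A_1,\dots,A_T$ has a log-concave distribution. Then, given the numbers $w_s(k)$ for $s\le T$ and $k\le M$, there is an FPRAS for $P(\bN(T)=\bn)$.
\end{theorem}

\begin{proof}
We discard periods with $\lambda_sQ_s=0$. For the remaining periods, $P(A_s=k)>0$ for all $k\geq0$, since the support is an unbounded interval containing $0$. Hence $w_s(k)>0$ as well.

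We first check the known fact that thinning preserves log-concavity (compare \cite{Hog}). Suppose that $Q_s<1$, and put $x_l=P(A_s=l)(1-Q_s)^l$ and $v_k=\sum_l\binom lkx_l$. Then $w_s(k)=(Q_s/(1-Q_s))^kv_k$. For fixed $k\ge1$, the sequence $u_i=\sum_{l\ge i}\binom{l-i+k}{k}x_l$ is a convolution of log-concave sequences, and so is log-concave. It satisfies
\[
u_k=v_k,\qquad u_{k-1}=v_k+v_{k-1},\qquad \sum_{i>k}u_i=v_{k+1}.
\]
Bounding the last sum by a geometric series with ratio $u_k/u_{k-1}$ gives $v_{k+1}\le v_k^2/v_{k-1}$. Thus $w_s$ is log-concave.

Set $\nu_s=w_s(1)/w_s(0)$ and $c_s(k)=\nu_sw_s(k-1)/w_s(k)$. Then $c_s(1)=1$ and $c_s$ is non-decreasing. The logarithmic derivative of the PGF of $w_s$ has non-negative coefficients and constant term $\nu_s$. It follows that $kw_s(k)\ge\nu_sw_s(k-1)$, that is, $c_s(k)\le k$.

Label the customers of the state $\bn$ by $i=1,\dots,M$, and let $j(i)$ be the queue of customer $i$. Differentiating \eqref{eq:pgf} at $\bz=\mathbf 0$, once for each customer, gives
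\[
\bn!\,P(\bN(T)=\bn)=\sum_\sigma\prod_i\frac{q_{\sigma_i,j(i)}}{Q_{\sigma_i}}\prod_sk_s!\,w_s(k_s)=Z\prod_sw_s(0),
\]
where $Z$ is given by \eqref{eq:Z} with $a_{is}=\nu_sq_{s,j(i)}/Q_s$. For $M\le1$ the sum is explicit. For $M\ge2$, Theorem \ref{thm:Z} applies with $\kappa=1$.
\end{proof}

\section{A necessary and sufficient condition for tractability}\label{sec:hard}

Here, we fix the batch size distribution and a constant arrival rate $\lambda(t)=\lambda>0$, so that only the network and the state form the input. Write
\[
F(z)=\exp\{\lambda(G(z)-1)\}=\sum_{k\ge0}p_kz^k .
\]
We call the arrival process \emph{computable} if $\lambda$ and $P(S=k)$ can be evaluated to $b$ binary places in time polynomial in $k$ and $b$.

\begin{theorem}\label{thm:main}
Consider the occupancy problem for networks with integer service times.
\begin{enumerate}
\item[(i)] If $(p_k)$ is log-concave and the arrival process is computable, then there is an FPRAS.
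\item[(ii)] If $(p_k)$ is not log-concave and $S$ has unbounded support, then there is a constant $\xi>0$ such that it is NP-hard to approximate $P(\bN(T)=\bn)$ to within a factor $e^{\xi M}$. This remains true if the network is in equilibrium at time $T$ and each customer makes at most three visits to queues.
\end{enumerate}
Consequently, unless $\mathrm{NP}=\mathrm{RP}$, a computable arrival process with unbounded batch size admits an FPRAS if and only if $(p_k)$ is log-concave.
\end{theorem}

The difficulty in (ii) is that log-concavity may fail at only one index, and by an arbitrarily small amount. We amplify the failure by attaching many `satellite' periods to one `hub' period. The hub will then prefer to supply either very few customers or a large number. The first lemma shows that there is a scale on which the distribution of the hub itself offers almost no resistance to this. It requires no regularity of the tail.

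\begin{lemma}\label{lem:flat}
Let $(p_k)$ be a non-negative sequence with $p_0>0$, and put $\beta_k=(p_k/p_0)^{1/k}$. Suppose that
\begin{equation}\label{eq:tail}
\sup_{k\ge1}\beta_k<\infty\qquad\text{and}\qquad\sup_{k\ge1}k^\delta\beta_k=\infty\ \text{ for every }\delta>0 .
\end{equation}
Then for every $\delta>0$ there are arbitrarily large integers $K$, and corresponding $\omega>0$, such that the numbers $h_k=\omega^kp_k/p_0$ satisfy
\[
h_0=h_K=1,\qquad h_k\le e^{\delta(K+k)}\quad\text{for all }k\ge0 .
\]
\end{lemma}

\begin{proof}
For $X\ge1$, the quantity $\Psi(X)=\sup_k\min(k,X)^\delta\beta_k$ is finite, and it tends to infinity with $X$. Choose $K$ with $\min(K,X)^\delta\beta_K\ge e^{-\delta}\Psi(X)$. Since $(\beta_k)$ is bounded, $K\to\infty$ as $X\to\infty$. For every $k\geq1$,
\[
\beta_k/\beta_K\le e^\delta\max(1,K/k)^\delta .
\]
Take $\omega=1/\beta_K$, so that $h_k=(\beta_k/\beta_K)^k$, and use $k\log(K/k)\le K$.
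\end{proof}

Next, let $(\tilde p_k)$ be a strictly positive sequence that is not log-concave, and fix $d\ge2$ with $\tilde p_{d-1}^2<\tilde p_{d-2}\tilde p_d$. Define
\[
R(u)=\sum_{l=0}^d\frac{\tilde p_{d-l}}{\tilde p_d}\,\frac{u^l}{l!},\qquad\varphi(u)=\frac{\log R(u)}u,\qquad\varphi(0)=R'(0).
\]
The choice of $d$ says precisely that $(\log R)''(0)>0$, so $\varphi'(0)>0$. Also, $\varphi$ is positive and continuous on $[0,\infty)$, and it vanishes at infinity. It therefore has a maximum $\gamma$, and its smallest maximiser $u_*$ is strictly positive. At that point,
\begin{equation}\label{eq:ustar}
\log R(u_*)=\gamma u_*,\qquad R'(u_*)/R(u_*)=\gamma .
\end{equation}
For a positive integer $K$, set
\[
m=\lceil K/(\gamma u_*)\rceil,\qquad b_k=k!\,[y^k]\,R\big(y/(\gamma m)\big)^m .
\]
Thus $b_0=1$, and $b_k=0$ for $k>dm$.

\begin{lemma}\label{lem:amp}
There is a constant $C$, depending only on $(\tilde p_k)$, such that the following hold for all sufficiently large $K$.
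\begin{enumerate}
\item[(a)] $b_k\le CK$ for all $k$.
\item[(b)] For each $B\ge2$ there is $\chi>0$, independent of $K$, such that $b_k\le CKe^{-\chi k}$ for $k\le(1-1/B)K$.
\item[(c)] $b_{K-r}\ge C^{-r-1}$ for $0\le r\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $1\le k\le dm$, we bound the coefficient by evaluating the polynomial at $y=k$. Since $k!\le e\sqrt k\,(k/e)^k$,
\[
b_k\le k!\,k^{-k}R\big(k/(\gamma m)\big)^m\le e\sqrt k\,\exp\Big\{-k\Big(1-\frac{\varphi(k/(\gamma m))}\gamma\Big)\Big\}.
\]
This gives (a), because $\varphi\le\gamma$. If $k\le(1-1/B)K$, then $k/(\gamma m)$ lies in $[0,(1-1/B)u_*]$. The maximum of $\varphi$ on this interval is strictly less than $\gamma$, which gives (b).

Let $X_1,\dots,X_m$ be independent with PGF $R(u_*z)/R(u_*)$. Their support is $\{0,\dots,d\}$, and their mean is $\gamma u_*$ by \eqref{eq:ustar}. Put $y=\gamma u_*m$, so that $0\le y-K\le d$. Using \eqref{eq:ustar} again,
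\[
b_K=K!\,y^{-K}e^{y}\,P(X_1+\dots+X_m=K)\ge\sqrt{2\pi K}\,P(X_1+\dots+X_m=K).
\]
By the local central limit theorem, the right side is bounded away from zero for large $K$. Finally, all $d+1$ coefficients of $R$ are positive, so $R'\le C_0R$ coefficientwise for some $C_0$. Differentiating the polynomial that defines $b_k$ then gives $b_k\le(C_0/\gamma)\,b_{k-1}$, and (c) follows.
\end{proof}

The reduction is from minimum vertex cover. We use the following fact: there is $\varepsilon_0>0$ such that it is NP-hard to approximate the size of a smallest vertex cover, in graphs of maximum degree three, to within a factor $1+\varepsilon_0$ \cite{AK,ALMSS}.

\begin{proposition}\label{prop:hard}
Let $F(z)=\sum p_kz^k$ and $\tilde F(z)=\sum\tilde p_kz^k$ be fixed formal power series. Suppose that $(p_k)$ satisfies the hypotheses of Lemma \ref{lem:flat}, and that $(\tilde p_k)$ is strictly positive and not log-concave. Then there is $\xi>0$ such that, given $T'\le T$, $\bn$ and rationals $x_{sj}\ge0$, it is NP-hard to approximate
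\begin{equation}\label{eq:coef}
[\bz^{\bn}]\prod_{s\le T'}F\Big(\sum_jx_{sj}z_j\Big)\prod_{T'<s\le T}\tilde F\Big(\sum_jx_{sj}z_j\Big)
\end{equation}
to within a factor $e^{\xi M}$.
\end{proposition}

\begin{proof}
In this proof, $C$ denotes a constant that depends only on $(\tilde p_k)$ and may change from line to line. Fix $B\ge2$, to be chosen at the end. Take $\chi$ from Lemma \ref{lem:amp}(b), and set
\[
\delta=\tfrac13(1-e^{-\chi})e^{-B}<\tfrac16 .
\]
Take $K$, $\omega$ and $(h_k)$ from Lemma \ref{lem:flat} for this $\delta$, and let $L=\lfloor\delta K\rfloor$. We choose $K$ so large that Lemma \ref{lem:amp} applies, that $L\ge\delta K/2$, and that each of $K$, $dm+1$ and $(1-e^{-\chi})^{-1}$ is at most $e^L$. None of these numbers depends on the graph below.

Let $(V,E)$ be a graph of maximum degree three without isolated vertices, and let $\tau$ be the size of a smallest vertex cover. Then $|E|\le3|V|/2$ and $\tau\ge|V|/6$. For each vertex $v$, introduce variables $z_{v,1},\dots,z_{v,m}$, each with exponent $d$ in $\bn$. For each edge $e$, introduce a variable $z_e$ with exponent $L$. Each vertex contributes one hub factor and $m$ satellite factors to \eqref{eq:coef}, namely
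\begin{equation}\label{eq:gadget}
F\Big(\frac{\omega\exp(-BL/K)}{\gamma m}\sum_{i=1}^mz_{v,i}+\frac\omega K\sum_{e\ni v}z_e\Big)\prod_{i=1}^m\tilde F(z_{v,i}).
\end{equation}
By the multinomial theorem, the coefficient of $\prod_iz_{v,i}^d$ in \eqref{eq:gadget} is
\[
p_0\,\tilde p_d^{\,m}\sum_{r\ge0}\frac{f_r}{r!}\Big(\sum_{e\ni v}z_e\Big)^r,
\qquad\text{where}\qquad
f_r=\sum_{k=0}^{dm}h_{k+r}\,\frac{(k+r)!}{k!\,K^r}\,e^{-BLk/K}\,b_k .
\]
Now give each edge $L$ labelled customers, and consider the $2^{L|E|}$ ways of assigning every customer to an endpoint of its edge. Let $r_v\le3L$ be the number assigned to $v$. Extracting the coefficients of the edge variables shows that \eqref{eq:coef} equals
\begin{equation}\label{eq:Y}
(p_0\tilde p_d^{\,m})^{|V|}\,(L!)^{-|E|}\;Y,\qquad Y=\sum_{\text{assignments}}\ \prod_{v\in V}f_{r_v}.
\end{equation}

We claim that, for $0\le r\le3L$,
\begin{equation}\label{eq:f}
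f_0\ge1,\qquad e^{-CL-BL}\le f_r\le e^{CL-B\min(r,L)} .
\end{equation}
The term $k=0$ gives $f_0\ge1$. Since $r\le K/2$, the term $k=K-r$ and Lemma \ref{lem:amp}(c) give $f_r\ge2^{-r}e^{-BL}C^{-r-1}$, which is the lower bound.

For the upper bound, we have $k+r\le CK$ throughout the sum, so $h_{k+r}\le e^{CL}$ by Lemma \ref{lem:flat}. In the terms with $k>(1-1/B)K$,
\[
\frac{(k+r)!}{k!\,K^r}\le C^r,\qquad e^{-BLk/K}\le e^{-(B-1)L},\qquad b_k\le CK .
\]
These terms therefore contribute at most $e^{CL-BL}$. By Lemma \ref{lem:amp}(b), the remaining terms contribute at most
\[
e^{CL}K^{-r}\sum_{k\ge0}\frac{(k+r)!}{k!}e^{-\chi k}
=\frac{e^{CL}\,r!\,K^{-r}}{(1-e^{-\chi})^{r+1}}
\le e^{(C+1)L}\Big(\frac{3\delta}{1-e^{-\chi}}\Big)^r=e^{(C+1)L-Br}.
\]
This proves \eqref{eq:f}.

Take a smallest vertex cover, and assign all customers of each edge to an endpoint in the cover. By \eqref{eq:f}, this one assignment gives $Y\ge e^{-CL|V|-BL\tau}$. Conversely, for any assignment, let $V'=\{v:r_v\ge L\}$ and let $E'$ be the set of edges with no endpoint in $V'$. All customers of the edges in $E'$ are assigned outside $V'$. Adding one endpoint of each such edge to $V'$ produces a vertex cover. Hence
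\[
\sum_v\min(r_v,L)\ge L|V'|+L|E'|\ge L\tau ,
\]
and so $Y\le2^{L|E|}e^{CL|V|-BL\tau}$. Together, the two bounds give
\begin{equation}\label{eq:cover}
\Big|\tau+\frac{\log Y}{BL}\Big|\le\frac{C|V|}B .
\end{equation}

Set $\xi=L/(dm+2L)$, so that $\xi M\le L|V|$. Replace the two constants multiplying the variables in the hub factor of \eqref{eq:gadget} by fixed rationals within a factor $e^\xi$ of them. The quantity \eqref{eq:coef} is a polynomial in these constants, with non-negative coefficients and degree at most $M$, so it changes by a factor of at most $e^{\xi M}$. Also fix a rational within a factor $2$ of $p_0\tilde p_d^{\,m}$. By \eqref{eq:Y} and \eqref{eq:cover}, an approximation of \eqref{eq:coef} to within a factor $e^{\xi M}$ now determines $\tau$, in polynomial time, to within $C|V|/B\le6C\tau/B$. Since $C$ does not depend on $B$, a sufficiently large $B$ gives an approximation of $\tau$ to within a factor $1+\varepsilon_0$.
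\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (i), by Theorem \ref{thm:fpras} it suffices to evaluate
\[
w_s(k)=Q_s^k\sum_{l\ge k}\binom lk(1-Q_s)^{l-k}p_l
\]
to $b$ significant bits in polynomial time. Log-concavity implies that $P(S=1)>0$ and that $p_l$ decays at least geometrically. The sum is at least $p_k\ge p_0(\lambda P(S=1))^k/k!$. It is therefore enough to compute polynomially many of the $p_l$ to polynomially many binary places. This can be done with Panjer's recursion $lp_l=\lambda\sum_{i=1}^liP(S=i)p_{l-i}$.

For (ii), we first verify \eqref{eq:tail}. Clearly $\beta_k\le1/p_0$. If $P(S=\ell)>0$, then considering $r$ batches of size $\ell$ gives $p_{\ell r}/p_0\ge(\lambda P(S=\ell))^r/r!$, so that
\[
\beta_{\ell r}\ge\big(\lambda P(S=\ell)/r\big)^{1/\ell}.
\]
Since $S$ is unbounded, we may take $\ell>1/\delta$, and \eqref{eq:tail} follows.

For $0<\eta<1$, the series $\tilde F(z)=F(\eta+z)$ has strictly positive coefficients, which converge to the $p_k$ as $\eta\to0$. We can therefore fix a rational $\eta$ for which these coefficients are not log-concave. If every $p_k$ is already positive, we take $\eta=0$. Proposition \ref{prop:hard} applies to $F$ and $\tilde F$.

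It remains to realise \eqref{eq:coef} as an occupancy probability. Take one queue for each variable $z_j$, and an additional queue $0$ with $n_0=0$. Let $\varrho=(1-\eta)/(1+\sum_{s,j}x_{sj})$. A customer behaves as follows.
\begin{itemize}
\item With probability $\varrho x_{sj}$, it spends the ages $[s-1,s)$ in queue $j$, spends the rest of $[0,T)$ in queue $0$, and then leaves.
\item With probability $\eta$, it spends the ages $[0,T')$ in queue $0$, and then leaves.
\item Otherwise, it spends the ages $[0,T)$ in queue $0$, and then leaves.
\end{itemize}
Then $q_{sj}=\varrho x_{sj}$ for $j\ne0$, while $Q_s=1$ for $s\le T'$ and $Q_s=1-\eta$ for $T'<s\le T$. Setting $z_0=0$ in \eqref{eq:pgf} shows that $P(\bN(T)=\bn)$ is $\varrho^M$ times \eqref{eq:coef}. No customer stays longer than $T$, so the network is in equilibrium at time $T$.

Finally, an FPRAS in case (ii) would place NP inside BPP, which implies $\mathrm{NP}=\mathrm{RP}$.
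\end{proof}

\section{Some special cases and related models}

\subsection{Batch sizes in Sundt and Jewell's family}\label{sec:SJ}

For the batch sizes considered in \cite{MT}, log-concavity reduces to a single inequality.

\begin{corollary}\label{cor:SJ}
Suppose that service times are integers and that $S$ has one of the following distributions, with rational parameters.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
Batch size & $G(z)$ & $\lambda_c$\\ \hline
Poisson & $e^{\mu(z-1)}$ & $e^\mu$\\
Negative binomial & $[1+\nu(1-z)]^{-r}$ & $(1+1/r)(1+\nu)^r$\\
Logarithmic & $\log(1-\rho z)/\log(1-\rho)$ & $-\log(1-\rho)$
\end{tabular}
\end{center}
For every fixed rational $\lambda\ge\lambda_c$, the occupancy problem has an FPRAS. For every fixed $\lambda\in(0,\lambda_c)$, it is NP-hard to approximate to within a factor $e^{\xi M}$, for some $\xi>0$. For a non-homogeneous arrival process, Theorem \ref{thm:fpras} applies whenever each $\lambda_s$ is either zero or at least $\lambda_c$.
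\end{corollary}

\begin{proof}
Hansen \cite[Theorem 1]{Han} proved the following. If $p_0>0$ and $(k+1)p_{k+1}=\sum_{l=0}^ky_lp_{k-l}$ for a positive log-concave sequence $(y_l)$, then $(p_k)$ is log-concave if and only if $y_0^2\ge y_1$. In our setting $y_l=\lambda(l+1)P(S=l+1)$. In the three cases, this is proportional to
\[
\frac{\mu^l}{l!},\qquad\binom{r+l}{l}\Big(\frac\nu{1+\nu}\Big)^l,\qquad\rho^l
\]
respectively, and each of these sequences is log-concave. The inequality $y_0^2\ge y_1$ reads $\lambda\ge2P(S=2)/P(S=1)^2$, which gives the values in the table. Now apply Theorem \ref{thm:main}.
\end{proof}

For logarithmic batches, $A_s$ is negative binomial with shape $\alpha=\lambda/\lambda_c$. The reduction then has $\eta=0$, so every $Q_s$ equals one. Conditional on their sum being $M$, an event whose probability is explicit, $(A_1,\dots,A_T)$ is Dirichlet-multinomial with parameter $\alpha$. The conditional probability of the state $\bn$ is thus the likelihood of the word counts $\bn$ under latent Dirichlet allocation, with topics $(q_{sj})_j$. This likelihood is therefore NP-hard to approximate for every fixed rational $\alpha\in(0,1)$.

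\subsection{Bounded batch sizes}

The assumption that $S$ is unbounded cannot simply be deleted from Theorem \ref{thm:main}(ii). Suppose that $S\le2$ and $P(S=1)>0$. Differentiating \eqref{eq:pgf} expresses $\bn!\,P(\bN(T)=\bn)/P(\bN(T)=\mathbf 0)$ as a sum over the matchings of the $M$ customers. An unmatched customer $i$ and a matched pair $\{i,l\}$ have the weights
\[
v_i=\lambda\sum_sG'(1-Q_s)\,q_{s,j(i)},\qquad v_{il}=2\lambda P(S=2)\sum_sq_{s,j(i)}\,q_{s,j(l)} .
\]
If some $v_i=0$, the probability is zero. Otherwise $v_{il}/(v_iv_l)\le2P(S=2)/(\lambda P(S=1)^2)$, which is a constant. Jerrum and Sinclair \cite{JS} give an FPRAS for the weighted sum over all matchings of a graph with bounded edge weights. It applies here at every fixed arrival rate, whether or not $(p_k)$ is log-concave. For bounded batches with $P(S\ge3)>0$, log-concavity is sufficient for an FPRAS, but we have not determined the exact threshold.

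\subsection{Exponential service times}\label{sec:exp}

The parameter $\lambda$ in Corollary \ref{cor:SJ} is the mean number of batches in the shortest interval of time that the network can resolve. If service can be arbitrarily fast, no fixed arrival rate is large enough.

\begin{theorem}\label{thm:exp}
Fix $\lambda>0$ and a batch size with $P(S\ge3)>0$. Consider feedforward networks in which all service times are independent and exponential with a common rate $\mu$, given in binary as part of the input. It is NP-hard to approximate $P(\bN(t)=\bn)$ to within a factor $2^M$, even if every $n_j$ is $0$ or $1$.
\end{theorem}

\begin{proof}
Given three-element subsets $B_1,\dots,B_T$ of $\{1,\dots,M\}$, where $M=3m$, it is NP-complete to decide whether $m$ of them form a partition \cite{GaJo}. We may assume that $\Theta=M+T$ is large. Set $\mu=2^{\Theta^3}$ and measure time in units of $1/\mu$, so that the service rate is $1$ and the arrival rate is $x=\lambda/\mu$. Let $\Delta=\Theta^6$ and $t=(T+1)\Delta$.

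With probability $1/3$, a customer passes through one auxiliary queue and leaves. With probability $1/3$, it passes through $2t$ auxiliary queues in series and leaves. For each $s$ and each $j\in B_s$, with probability $1/(9T)$ it passes through $s\Delta$ auxiliary queues, then through queue $j$, and leaves. Let $\bn$ have one customer in each of the queues $1,\dots,M$ and none elsewhere.

Let $Q(\tau)$ be the probability that a customer is still present at age $\tau$. The PGF of $\bN(t)$ is the exponential of $x\int_0^t[G(1-Q(\tau)+\sum_jq_j(\tau)z_j)-1]\,d\tau$, as in \cite{MT}. Hence
\[
\frac{P(\bN(t)=\bn)}{P(\bN(t)=\mathbf 0)}=\sum_{\Pi}\prod_{B\in\Pi}xv_B,\qquad
v_B=\int_0^tG^{(|B|)}(1-Q(\tau))\prod_{j\in B}q_j(\tau)\,d\tau,
\]
where $\Pi$ runs over the partitions of $\{1,\dots,M\}$. Here $P(\bN(t)=\mathbf 0)\ge e^{-xt}\ge1/2$, and
\[
q_j(\tau)=\frac1{9T}\sum_{s:\,j\in B_s}\frac{e^{-\tau}\tau^{s\Delta}}{(s\Delta)!}.
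\]

On $[0,t]$ we have $Q\ge1/6$. Since $G^{(r)}(1-Q)Q^r/r!$ is a probability, it follows that $v_B\le t\,|B|!\,6^{|B|}$. For each $\tau$, at most one $s$ has $|\tau-s\Delta|<\Delta/2$. Every other Poisson probability in $q_j(\tau)$ is at most $\exp\{-\Delta^2/(8t)\}\le x^{m+1}$, by the Chernoff bound. So if $B$ is contained in no $B_s$, the bound on $v_B$ improves by the factor $x^{m+1}$. On the other hand, for $\tau\in[s\Delta,s\Delta+1]$ we have $1-Q(\tau)\ge1/6$, and $q_j(\tau)$ is at least a constant multiple of $1/(T\sqrt t)$ for $j\in B_s$. As $G'''(1/6)>0$, it follows that $v_{B_s}$ is at least a constant multiple of $t^{-5}$.

If $m$ of the sets form a partition, then $P(\bN(t)=\bn)\ge\mu^{-m}2^{-O(\Theta\log\Theta)}$. If not, each of the at most $M^M$ partitions has either more than $m$ blocks or a block contained in no $B_s$. In that case $P(\bN(t)=\bn)\le\mu^{-m-1}2^{O(\Theta\log\Theta)}$. An approximation to within a factor $2^M$ distinguishes the two cases.
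\end{proof}

\subsection{Closed multiclass networks}

Consider a closed product-form network \cite{BCMP} with $T$ stations and $J$ classes (closed chains). Class $j$ has $n_j$ customers and places a demand $x_{sj}\geq0$ on station $s$. Station $s$ works at rate $c_s(k)>0$ when it holds $k$ customers. We take the demands and rates to be rational. The normalising constant is
\[
\mathcal G(\bn)=[\bz^{\bn}]\prod_{s=1}^T\sum_{k\ge0}\frac{(\sum_jx_{sj}z_j)^k}{c_s(1)\cdots c_s(k)},
\]
and the class throughputs are given by the ratios $\mathcal G(\bn-\mathbf e_j)/\mathcal G(\bn)$.

\begin{corollary}\label{cor:closed}
\begin{enumerate}
\item[(i)] There is an FPRAS for the normalising constant and the throughputs of closed multiclass product-form networks in which $c_s(k)=\min(k,m_s)$, with $1\le m_s\le\infty$. Its running time is polynomial jointly in the numbers of stations, classes and customers. The same holds for any non-decreasing rates for which $\max_{s,k}c_s(k)/c_s(1)$ is polynomially bounded.
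\item[(ii)] Fix a rate function $c$ with $0<\inf_{k\geq1}c(k)\le\sup_kc(k)<\infty$, and suppose that $c(k+1)<c(k)$ for some $k\geq1$. For networks in which every station has rate function $c$, it is NP-hard to approximate $\mathcal G(\bn)$ to within a factor $e^{\xi M}$, for some $\xi>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $j(i)$ be the class of customer $i$. Then $\bn!\,\mathcal G(\bn)$ is the sum $Z$ in \eqref{eq:Z} with $a_{is}=x_{s,j(i)}$, so (i) follows from Theorem \ref{thm:Z}. For (ii), take $p_k=\tilde p_k=1/(c(1)\cdots c(k))$ in Proposition \ref{prop:hard}. This sequence is positive and not log-concave, and its $\beta_k$ are bounded away from zero and infinity.
\end{proof}

\section{Conclusion}

For infinite server networks with i.i.d.\ customers, integer service times and unbounded batches, we have shown that log-concavity of the number of arrivals per unit time separates efficient approximation from NP-hardness. Theorem \ref{thm:fpras} gives the algorithm, Theorem \ref{thm:main} the matching hardness result, and Corollary \ref{cor:SJ} the critical arrival rates. Corollary \ref{cor:closed} gives the corresponding results for closed multiclass networks. The hardness results concern worst-case networks and states. The complexity for states drawn from the model itself remains open, as do the exact thresholds for bounded batches and for general multivariate batches.

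\end{document}
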